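# Gradient Descent with Projection Learns Spherical Polynomials of Growing Degree with Exact Minimax Risk from an Optimal Number of Samples

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider regression of a degree-$k$ polynomial on the unit sphere in $\mathbb R^d$ from $n$ noisy values at random points, where $d\to\infty$ and $k$ may grow with $d$. Let $N$ be the dimension of the polynomial space. For growing $k$, known bounds guarantee stable recovery only when $n/N\to\infty$. We show that $n\ge(1+c_0)N$ samples suffice, for every fixed $c_0>0$ and every degree $k\le\exp(1.35^d)$.

In this range the minimax risk at noise level $\sigma_0$ is asymptotic to $\sigma_0^2N/(n-N)$ for Gaussian noise and to $\sigma_0^2(1-\sqrt{N/n})^{-2}$ for worst-case noise. A two-layer ReLU network of polynomial width, trained by gradient descent with projection, attains both risks. It attains the first without knowing $k$. The range of degrees ends at a sharp threshold: once $(\log k)^{1/d}$ exceeds $e/2$ by a fixed amount, no estimator has bounded risk under worst-case noise with $O(N)$ samples.

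The main tool is a new inequality for general random vectors. For an isotropic vector in $\mathbb R^N$ with squared norm at most $K$ and fourth moments of marginals at most $L$, the smallest eigenvalue of the sample covariance is at least $(1-\sqrt{K/n})^2-o(1)$ when $n\ge K$ and $n\gg L\log N$. This replaces the classical sample sizes $K\log N$ and $LN$ by $K+L\log N$, and it gives the Bai–Yin constant.

## 1 Introduction

Polynomials on the sphere are a standard test case for the generalization of neural networks. Wide networks trained by gradient descent are described by the Neural Tangent Kernel (NTK) (Jacot et al., 2018). Its leading eigenspaces on the sphere consist of polynomials, and kernel methods learn these spaces one degree at a time (Ghorbani et al., 2021). Work beyond the kernel regime often uses the same targets (Nichani et al., 2022).

Recent work asks whether trained networks learn polynomials optimally. Let $N$ be the dimension of the space of polynomials of degree at most $k$. Yang and Li (2026) show that a two-layer ReLU network trained by gradient descent with projection has risk of order $N/n$ when $n\gtrsim N^2$. Yang (2025) obtains this order with a polynomial activation when $n\gtrsim N\log N$. Precise spectral results at $n\asymp N$ are also known (Lu and Yau, 2022; Misiakiewicz, 2022; Kogan et al., 2024). All these works keep $k$ constant.

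For growing degree, however, the sample complexity has to our knowledge been unknown even for least squares. It is governed by the smallest eigenvalue of the sample covariance of the polynomial features, and there are two general ways to bound that eigenvalue.

- Matrix concentration (Rudelson, 1999; Tropp, 2012) requires $n\gtrsim N\log N$. See Cohen et al. (2013) for least squares and Filbir et al. (2023) for the sphere. The sharper inequalities of Brailovskaya and van Handel (2024) also need logarithmic oversampling here.
- Moment and small-ball methods (Srivastava and Vershynin, 2013; Koltchinskii and Mendelson, 2015; Oliveira, 2016) avoid the logarithm. For polynomials they require $n\ge C^kN$, because the tails get heavier with the degree.

The exact lower edge $(1-\sqrt{N/n})^2$ of Bai and Yin (1993) was extended to dependent coordinates by Chafaï and Tikhomirov (2018). Their hypotheses include uniform integrability of squared marginals, which fails for polynomials once $k\to\infty$. Results for other feature maps of growing order (Nordio et al., 2008; Bryson et al., 2021) describe the bulk of the spectrum and do not exclude small eigenvalues.

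We prove that the Bai–Yin lower edge holds for spherical polynomials up to doubly exponential degree, and we locate the point where it fails. For all degrees, the number of samples needed for stable recovery is, up to a factor arbitrarily close to one,
$$N\cdot\max\big\{1,\ (2/e)^{d+o(d)}\log N\big\}.$$
Above this sample size we determine the minimax risk with its exact constant and attain it with a trained ReLU network.

**A General Bound on the Smallest Eigenvalue.** The central result is Theorem 4.1, which is not specific to the sphere. The two methods above multiply the dimension by a logarithm or by a moment constant. Theorem 4.1 shows that the cost of the dimension and the cost of heavy tails add, and that the dimension enters with the same constant as for Gaussian vectors. Fourth moments may be as large as $o(n/\log N)$, and no independence among coordinates is assumed.

Section 2 describes the problem and the algorithm. Section 3 states the main results, and Section 4 derives them from four key results proved in the appendix.

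**Notations.** Let $\mu$ be the uniform probability measure on $\mathbb S^{d-1}$, with $d\ge4$, and put $D=d-1$. For functions, $\|\cdot\|$ is the $L^2(\mu)$ norm. For vectors it is the Euclidean norm. For $\mathbf v\in\mathbb R^n$ we write $\|\mathbf v\|_n^2=\frac1n\sum_iv_i^2$, and we apply $\|\cdot\|_n$ and its inner product to functions through their values on the sample. The order $\preceq$ is the positive semidefinite order. Asymptotic statements refer to arbitrary sequences of problems with $d\to\infty$, along which $k\ge1$, $n$, the noise level and the target may all vary. The symbol $o_P(1)$ denotes convergence to zero in probability.

## 2 Problem Setup

### 2.1 Two-Layer Neural Network

The training features $S=(x_1,\dots,x_n)$ are independent with law $\mu$. The labels are $y_i=f^*(x_i)+\xi_i$, and we write $\mathbf y$ and $\xi$ for the label and noise vectors. The target $f^*$ is any element of the space $\mathcal P_k$ of polynomials of degree at most $k$ on the sphere. Its norm is not restricted.

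We use the architecture of Yang and Li (2026), a ReLU network with an augmented feature:
$$f(\mathcal W,x)=\frac1{\sqrt m}\sum_{r=1}^m a_r\,\sigma(\langle w_r,x\rangle)+\frac1{\sqrt m}\sum_{r=1}^m v_r\,\mathbf 1\{\langle u_r,x\rangle\ge0\}.\tag{1}$$
Here $\sigma(t)=\max\{t,0\}$, the width $m$ is even, and $a_r=(-1)^r$. The vectors $u_2,u_4,\dots,u_m$ are drawn independently from $\mu$, and $u_{2j-1}=u_{2j}$. The trainable weights $\mathcal W=(w_r,v_r)_{r\le m}$ start at $w_r=u_r$ and $v_r=0$, so the initial output is zero.

### 2.2 Polynomial Regression and the Minimax Risk

Let $N=N_k=\dim\mathcal P_k$. Let $Y(x)\in\mathbb R^N$ list an orthonormal basis of $\mathcal P_k$ made of spherical harmonics, ordered by degree. Then
$$\mathbb E\,Y(x)Y(x)^\top=I,\qquad \|Y(x)\|^2=N\quad\text{for all }x.$$
Define
$$\hat\Sigma=\frac1n\sum_{i=1}^nY(x_i)Y(x_i)^\top,\qquad \hat\lambda=\lambda_{\min}(\hat\Sigma)=\min_{0\ne q\in\mathcal P_k}\frac{\|q\|_n^2}{\|q\|^2}.$$
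Since $\operatorname{tr}\hat\Sigma=N$, we have $\hat\lambda\le1$. Let $\hat q\in\mathcal P_k$ be the least squares fit to $\mathbf y$.

**Minimax Risks.** Given $S$, we consider Gaussian noise $\xi\sim\mathcal N(0,\sigma_0^2I)$ and worst-case noise of the same size:
$$\mathcal R_{\rm gauss}=\inf_{\hat f}\sup_{f^*\in\mathcal P_k}\mathbb E_\xi\|\hat f-f^*\|^2,\qquad \mathcal R_{\rm worst}=\inf_{\hat f}\sup_{f^*\in\mathcal P_k,\ \|\xi\|_n\le\sigma_0}\|\hat f-f^*\|^2.$$
The infima are over all estimators. It is classical (see, e.g., Mourtada, 2022, for the Gaussian case) that
$$\mathcal R_{\rm gauss}=\frac{\sigma_0^2}{n}\operatorname{tr}\hat\Sigma^{-1},\qquad \mathcal R_{\rm worst}=\frac{\sigma_0^2}{\hat\lambda},\tag{2}$$
and both are infinite if $\hat\lambda=0$.

Indeed, $\hat q$ gives both upper bounds. For the first lower bound, the prior $\mathcal N(0,sI)$ has Bayes risk $\operatorname{tr}(n\hat\Sigma/\sigma_0^2+I/s)^{-1}$, and we let $s\to\infty$. For the second, if $\|q\|_n\le\sigma_0$, then both $q$ and $-q$ are consistent with $\mathbf y=0$.

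### 2.3 Training by Gradient Descent with Projection

The loss is $\mathcal L(\mathcal W)=\frac12\|f(\mathcal W,\cdot)-\mathbf y\|_n^2$. Let $\Pi_{\mathcal U}$ be the orthogonal projection of the weight space onto
$$\mathcal U=\Big\{\big(a_rg(u_r)u_r,\ \tilde g(u_r)\big)_{r\le m}:\ g,\tilde g\in\mathcal P_k,\ g\text{ even},\ \tilde g\text{ odd}\Big\}.$$

**Algorithm 1** (Training the two-layer network). The input is the data, $k$ and $\sigma_0$.

1. Set $Q=4k^3(k+d)^2N^2$ and $H=(1+\|\mathbf y\|_n^2)\big(1+n/(\sigma_0^2N)\big)$.
2. Choose an even $m\ge dQH$ and an integer $T\ge dQ\log(2H)$, and draw the initialization.
3. For $t=0,\dots,T-1$, set $\mathcal W(t+1)=\mathcal W(t)-\frac12\Pi_{\mathcal U}\nabla\mathcal L(\mathcal W(t))$.
4. Return $f_T=f(\mathcal W(T),\cdot)$.

Yang and Li (2026) project the residual onto the leading eigenvectors of the empirical NTK matrix. Our projection is different: it acts on the weights, and its range does not depend on the data.

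## 3 Summary of Main Results

### 3.1 Exact Minimax Risk with Known Degree

Our condition on the sample size is that, for some fixed $c_0>0$ and $\beta\in(1,e/2)$,
$$n\ge(1+c_0)N\qquad\text{and}\qquad n\ge\beta^{-d}N\log N.\tag{3}$$
We have $\log k\le\log N\le d\log(k+1)$ and $e/2=1.359\ldots$ Hence, for $k\le\exp(1.35^d)$ and large $d$, the second inequality follows from the first with $\beta=1.355$.

**Theorem 3.1.**

(a) Under (3),
$$\mathcal R_{\rm gauss}=(1+o_P(1))\frac{\sigma_0^2N}{n-N},\qquad \mathcal R_{\rm worst}=(1+o_P(1))\frac{\sigma_0^2}{(1-\sqrt{N/n})^2}.$$

(b) If $n<N$, both risks are infinite. If $n\le\beta^{-d}N\log N$ for a fixed $\beta>e/2$, then $\mathcal R_{\rm worst}/\sigma_0^2\to\infty$ in probability.

For example, let $n/N$ converge to a finite limit larger than one. Recovery is stable if $\limsup(\log k)^{1/d}<e/2$. It is unstable for every estimator if $\liminf(\log k)^{1/d}>e/2$.

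**Theorem 3.2.** Assume (3), let $f^*\in\mathcal P_k$ be arbitrary, and let $f_T$ be the output of Algorithm 1.

(a) If $\xi\sim\mathcal N(0,\sigma_0^2I)$ is independent of $S$, then
$$\|f_T-f^*\|^2=(1+o_P(1))\frac{\sigma_0^2N}{n-N}.$$

(b) If $\|\xi\|_n\le\sigma_0$, where $\xi$ and $f^*$ may depend on $S$, then
$$\|f_T-f^*\|^2\le(1+o_P(1))\frac{\sigma_0^2}{(1-\sqrt{N/n})^2}.$$

Table 1 compares these statements with earlier work.

**Table 1.** Guarantees for spherical polynomials from random samples.

| Work | Degree | Sample size | Conclusion |
|---|---|---|---|
| Yang and Li (2026) | constant | $n\gtrsim N^2$ | ReLU network, risk $O(N/n)$ |
| Yang (2025) | constant | $n\gtrsim N\log N$ | polynomial activation, risk $O(N/n)$ |
| Misiakiewicz (2022) | constant | $n\asymp N$ | bulk spectrum, kernel ridge risk |
| Oliveira (2016), with hypercontractivity | any | $n\ge C^kN$ | $\hat\lambda\ge1/2$ |
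| Cohen et al. (2013); Filbir et al. (2023) | any | $n\gtrsim N\log N$ | $\hat\lambda\ge1/2$ |
| Theorems 3.1 and 3.2 | $k\le\exp(1.35^d)$ | $n\ge(1+c_0)N$ | ReLU network, exact minimax risk |

### 3.2 Adaptive Degree Selection with Unknown Degree

For $j\ge1$ with $N_j\le n$, let $\Pi_j$ be the orthogonal projection of $\mathbb R^n$ onto the sample values of $\mathcal P_j$. We select the degree with a penalty just above the minimal penalty of Birgé and Massart (2007):
$$\hat k\in\arg\min_j\ \mathcal C(j),\qquad \mathcal C(j)=\|\mathbf y-\Pi_j\mathbf y\|^2+(1+d^{-1/4})\,\sigma_0^2N_j.\tag{4}$$

**Theorem 3.3.** Assume (3), let $f^*\in\mathcal P_k$, and let the noise be Gaussian with known variance $\sigma_0^2$. Then $\Pr[\hat k\le k]\to1$, and Algorithm 1 run with degree $\hat k$ satisfies
$$\|f_T-f^*\|^2\le(1+o_P(1))\frac{\sigma_0^2N}{n-N}.$$

Unlike the selection results of Yang and Li (2026) and Yang (2025), this needs no lower bound on the coefficients of $f^*$.

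## 4 Roadmap of Proofs

Sections 4.1 and 4.2 present the general eigenvalue inequality. Section 4.3 proves the main results from the key results listed in Section 4.4. Section 4.5 explains the method.

### 4.1 Basic Definitions

A random vector $Y\in\mathbb R^N$ is *isotropic* if $\mathbb E\,YY^\top=I$. It need not be centered. For $\kappa>0$ define
$$\alpha(\kappa)=\inf_{\|v\|=1}\mathbb E\min\{\langle v,Y\rangle^2,\kappa\}\in[0,1].$$
This is the least second moment that a marginal retains after truncation at level $\kappa$.

### 4.2 The Smallest Eigenvalue of a Sample Covariance Matrix

**Theorem 4.1.** Let $Y_1,\dots,Y_n$ be independent copies of an isotropic vector $Y\in\mathbb R^N$ with $\|Y\|^2\le K$ almost surely. Let $\kappa>0$ and $\varepsilon\in(0,1)$. Suppose that $K\le\alpha(\kappa)n$ and $n\ge100\varepsilon^{-7}$. Then, with probability at least $1-(N/\varepsilon)\exp(-\varepsilon^5n/\kappa)$,
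$$\lambda_{\min}\Big(\frac1n\sum_{i=1}^nY_iY_i^\top\Big)\ \ge\ \Big(\sqrt{\alpha(\kappa)}-\sqrt{K/n}\Big)^2-10\varepsilon.$$

The proof is in Section C.1. We have not optimized the powers of $\varepsilon$.

**Fourth moments.** Suppose that $\mathbb E\langle v,Y\rangle^4\le L$ for all unit vectors $v$. Since $(t-\kappa)_+\le t^2/(4\kappa)$, we have $\alpha(\kappa)\ge1-L/(4\kappa)$. Hence
$$\lambda_{\min}\ge(1-\sqrt{K/n})^2-o_P(1)\qquad\text{whenever }n\ge K\text{ and }L\log(2N)=o(n).\tag{5}$$
Likewise, $n\ge C(K+L\log N)$ gives $\lambda_{\min}\ge1/2$ with probability at least $0.99$, for an absolute constant $C$.

**Optimality.** Split the coordinates into $j$ equal blocks. Choose a block at random, and let $Y$ be uniform on the sphere of radius $\sqrt N$ in that block. Then $K=N$ and one can take $L=3j$. The sample covariance is singular unless $n\ge N$ and every block is drawn, which takes about $j\log j$ samples. Since $j\log N\le j\log j+N$, the order $K+L\log N$ cannot be improved.

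**The Boolean cube.** For polynomials of degree at most $k$ on $\{-1,1\}^d$, Bonami's inequality gives $L=9^k$, while $(d/k)^k\le K=N\le(d+1)^k$. Thus (5) applies as $d\to\infty$ for all $1\le k\le d/10$ and all $n\ge N$.

### 4.3 Proofs of the Main Results

**Proof of Theorem 3.1.** Part (a) follows from (2) and Theorem 4.2. Part (b) follows from (2), Theorem 4.3, and the bound $\operatorname{rank}\hat\Sigma\le n$. ∎

**Proof of Theorem 3.2.** By Theorem 4.2, $\hat\lambda$ exceeds a positive constant with probability tending to one. Apply Theorem 4.4 conditionally on the data, with $\delta=d^{-1/2}$. By the choice of $m$ and $T$,
$$\|f_T-\hat q\|^2=o_P(1)\,\|\mathbf y\|_n^2/H=o_P(\sigma_0^2N/n).\tag{6}$$
It remains to compute the error of $\hat q$.

In case (b), $\|\hat q-f^*\|^2\le\|\xi\|_n^2/\hat\lambda\le\mathcal R_{\rm worst}$.

In case (a), given $S$, the coefficient vector of $\hat q-f^*$ has law $\mathcal N(0,\sigma_0^2\hat\Sigma^{-1}/n)$. Its squared norm has mean $\mathcal R_{\rm gauss}$ and variance at most $2\sigma_0^4N/(n\hat\lambda)^2$. Since $N\to\infty$, Chebyshev's inequality and Theorem 3.1 finish the proof. ∎

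**Proof of Theorem 3.3.** Condition on $S$. Almost surely each $\Pi_j$ has rank $N_j$, because a nonzero polynomial vanishes only on a null set.

Put $\varepsilon=d^{-1/4}$ and $\nu_j=|N_j-N_k|$, so that $\nu_j\ge d|j-k|$. For $j\le k$ let $\mathbf b_j=(\Pi_k-\Pi_j)f^*(S)$. By the Gaussian tail bounds in Appendix A, with probability at least $1-6\sum_{i\ge1}e^{-i\sqrt d/8}=1-o(1)$,
$$\big|\|(\Pi_j-\Pi_k)\xi\|^2-\sigma_0^2\nu_j\big|<\varepsilon\sigma_0^2\nu_j\quad(j\ne k),\qquad |\langle\mathbf b_j,\xi\rangle|\le\varepsilon\sigma_0\sqrt{\nu_j}\,\|\mathbf b_j\|\quad(j<k).$$
On this event $\mathcal C(j)>\mathcal C(k)$ for all $j>k$, so $\hat k\le k$. For $j<k$,
$$\mathcal C(j)-\mathcal C(k)=\|\mathbf b_j+(\Pi_k-\Pi_j)\xi\|^2-(1+\varepsilon)\sigma_0^2\nu_j\ \ge\ \tfrac12\|\mathbf b_j\|^2-4\varepsilon\sigma_0^2N.$$
Hence $\|\mathbf b_{\hat k}\|^2\le8\varepsilon\sigma_0^2N$.

Let $\hat q_j(\mathbf v)$ be the least squares fit in $\mathcal P_j$ to a vector $\mathbf v$. The polynomial $\hat q_{\hat k}(f^*(S))-f^*$ lies in $\mathcal P_k$ and has sample values $-\mathbf b_{\hat k}$. Its squared norm is therefore at most $8\varepsilon\sigma_0^2N/(n\hat\lambda)=o_P(\sigma_0^2N/n)$.

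For $j\le k$, the sample covariance of degree $j$ is a principal submatrix of $\hat\Sigma$. Its smallest eigenvalue is at least $\hat\lambda$, and the trace of its inverse is at most $\operatorname{tr}\hat\Sigma^{-1}$. So $\xi\mapsto\|\hat q_j(\xi)\|$ is $(n\hat\lambda)^{-1/2}$-Lipschitz with mean at most $\mathcal R_{\rm gauss}^{1/2}$. Gaussian concentration gives
$$\max_{j\le k}\|\hat q_j(\xi)\|\le\mathcal R_{\rm gauss}^{1/2}+\varepsilon\sigma_0\sqrt{N/(n\hat\lambda)}$$
with probability at least $1-ke^{-\varepsilon^2N/2}$. This tends to one because $N\ge dk$.

Thus $\|\hat q_{\hat k}(\mathbf y)-f^*\|^2\le(1+o_P(1))\mathcal R_{\rm gauss}$. Theorem 4.4 is conditional on the data, so (6) also holds at degree $\hat k$. ∎

### 4.4 Detailed Roadmap and Key Results

First, we combine Theorem 4.1 with the sharp Sobolev inequalities on the sphere. These show that a polynomial cannot concentrate on a set much smaller than a cap of radius $d/(2k)$.

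**Theorem 4.2.** Fix $\beta\in(1,e/2)$ and let $n\ge N\max\{1,\beta^{-d}\log N\}$. Then
$$\hat\lambda=(1-\sqrt{N/n})^2+o_P(1).$$
Under (3), also $\frac1n\operatorname{tr}\hat\Sigma^{-1}=(1+o_P(1))\,N/(n-N)$.

Second, for $k\gg d$ a polynomial can concentrate on a slightly larger cap. Such a cap has measure about $(e/2)^d/N$, and below the threshold one of these caps contains no sample.

**Theorem 4.3.** Fix $\beta>e/2$ and let $n\le\beta^{-d}N\log N$. Then $\hat\lambda=o_P(1)$.

Third, the trained network follows least squares whenever $\hat\lambda$ is bounded below.

**Theorem 4.4.** Fix data with $\hat\lambda>0$, and let $\delta\in(0,1)$ and $m\ge16Q(1+\|\mathbf y\|_n^2)/(\hat\lambda\delta)$. With probability at least $1-\delta$ over the initialization, the iteration in Algorithm 1 satisfies, for all $T$,
$$\|f_T-\hat q\|\le\Big(10\sqrt{Q/(m\delta)}+2e^{-\hat\lambda T/(8Q)}\Big)\frac{\|\mathbf y\|_n}{\hat\lambda}.$$

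The network stays in a region where it is linear in its weights, so Theorem 4.4 is a perturbation argument and involves no feature learning. The statistical content lies in Theorems 4.1–4.3.

### 4.5 Novel Proof Strategy

The proof of Theorem 4.1 starts from the barrier method of Batson et al. (2012), which was applied to random vectors by Srivastava and Vershynin (2013) and Chafaï and Tikhomirov (2018). Samples arrive one at a time while a scalar barrier advances below the spectrum, controlled by the trace of a resolvent. The trace averages over all locations, so it gives no control on a small region where a heavy-tailed marginal may live. We make three changes.

First, every point in the support of the distribution has its own potential. An unusually large sample can only lower a potential, so heavy tails do no harm to its upper deviations.

Second, the barrier is a matrix. It retreats at the points where the resolvent is currently large. If each point causes a retreat only rarely, isotropy makes the total retreat small in operator norm.

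Third, each potential is a quadratic maximization over a ball of fixed radius. This limits its fluctuations even when the resolvent has large norm. Whenever the constraint binds, the potential has a strong downward drift, and so the constraint can bind only rarely.

## 5 Conclusion

In high dimension, slightly more samples than unknowns suffice to learn spherical polynomials stably, up to degree $\exp((e/2)^{d+o(d)})$ and no further. In this range the minimax risks equal those of a Gaussian design, and a two-layer ReLU network trained by gradient descent with projection attains them. The proof rests on a bound for the smallest eigenvalue that applies to any bounded isotropic vector. We have not determined the risk under Gaussian noise beyond the threshold, and we have not optimized the width or the number of steps.

## Appendix A. Mathematical Tools

We use the following standard facts (see Boucheron et al., 2013, and Bai and Silverstein, 2010).

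**Maximal inequality.** A nonnegative supermartingale $(Z_t)$ satisfies $\Pr[\max_tZ_t\ge z]\le\mathbb EZ_0/z$.

**Efron–Stein inequality.** If $Z$ is a function of independent variables and $Z_j$ does not depend on the $j$-th variable, then $\operatorname{Var}Z\le\sum_j\mathbb E(Z-Z_j)^2$.

**Gaussian tails.** For $\varepsilon\in(0,1)$, $\Pr[|\chi^2_\nu-\nu|\ge\varepsilon\nu]\le2e^{-\varepsilon^2\nu/8}$. A 1-Lipschitz function of a standard Gaussian vector exceeds its mean by $t$ with probability at most $e^{-t^2/2}$.

**Marchenko–Pastur law.** For $\rho\in(0,1]$, the law $\mathrm{MP}_\rho$ has support $[(1-\sqrt\rho)^2,(1+\sqrt\rho)^2]$. For $u>0$, the number $g=\rho\int(\lambda+u)^{-1}d\mathrm{MP}_\rho(\lambda)$ is the unique nonnegative solution of
$$ug+\frac g{1+g}=\rho.\tag{7}$$
For $\rho<1$, $\int\lambda^{-1}d\mathrm{MP}_\rho=1/(1-\rho)$. For probability measures on $[0,\infty)$, convergence of the integrals of $(\lambda+u)^{-1}$ to those of $\mathrm{MP}_\rho$ for all $u>0$ implies weak convergence.

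## Appendix B. Harmonic Analysis on Spheres

We refer to Dai and Xu (2013) for background. The dimension of $\mathcal P_k$ is
$$N=\binom{k+D}{D}+\binom{k+D-1}{D}=\frac{2k+D}{D}\prod_{j=0}^{k-1}\frac{j+D}{j+1}\le(d+1)^k.\tag{8}$$
Since $k^D/D!\le N\le2(k+D)^D/D!$,
$$N^{1/D}=(e+o(1))\,k/D\qquad\text{when }k/d\to\infty.\tag{9}$$
A cap $\{x\in\mathbb S^{d-1}:\|x-o\|\le r\}$ with $o\in\mathbb S^{d-1}$ has measure at most $r^D$. This follows from the monotonicity of surface area for convex bodies.

Let $P_\ell$ be the Gegenbauer polynomial of degree $\ell$ with $P_\ell(1)=1$. These polynomials are orthogonal for the density $\omega(t)=p_d(1-t^2)^{(d-3)/2}$ of one coordinate, where $p_d\ge1/2$. They satisfy
$$(2\ell+d-2)\,tP_\ell=\ell P_{\ell-1}+(\ell+d-2)P_{\ell+1},\tag{10}$$
$$\big((1-t^2)\omega P_\ell'\big)'=-\ell(\ell+d-2)\,\omega P_\ell,\qquad P_\ell'(0)=\ell P_{\ell-1}(0).\tag{11}$$

**Theorem B.1** (Lieb, 1983; Beckner, 1993). Let $\tau\in(0,1)$ and $q=2/(1-\tau)$. If $f=\sum_\ell f_\ell$ is the expansion of $f$ in spherical harmonics on $\mathbb S^D$, then
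$$\|f\|_{L^q(\mu)}^2\le\sum_{\ell\ge0}\Bigg(\prod_{j=0}^{\ell-1}\frac{2j+D+\tau D}{2j+D-\tau D}\Bigg)\|f_\ell\|^2.$$

Let $\Gamma_\tau$ denote the product in this inequality for $\ell=k$.

**Lemma B.2.** Let $0<\tau\le1/2$, and let $f\in\mathcal P_k$ with $\|f\|=1$. For every measurable set $E$,
$$\int_Ef^2\,d\mu\le\Gamma_\tau\,\mu(E)^\tau,\qquad\text{and}\qquad\int f^4\,d\mu\le\Gamma_{1/2}^2.\tag{12}$$
Moreover,
$$\frac{\Gamma_{1/2}^2}{N}\le\frac{9k}{2k+D}\Big(\frac{49}{50}\Big)^{\min\{k-1,D\}},\tag{13}$$
$$\Gamma_\tau^{1/\tau}\le e^{3+\tau^2D}\,(1+2k/D)^D.\tag{14}$$

**Proof.** The products in Theorem B.1 increase with $\ell$, so $\|f\|_{L^q}^2\le\Gamma_\tau$. Hölder's inequality gives (12).

By (8), separating the factor $j=0$ and writing $t_j=j/D$,
$$\frac{\Gamma_{1/2}^2}{N}=\frac{D}{2k+D}\prod_{j=0}^{k-1}\frac{(4j+3D)^2(j+1)}{(4j+D)^2(j+D)}=\frac{9k}{2k+D}\prod_{j=1}^{k-1}\frac{(4t_j+3)^2t_j}{(4t_j+1)^2(t_j+1)}.$$
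We have $(4t+1)^2(t+1)=(4t+3)^2t+1$. So every factor of the last product is below one, and it is at most $49/50$ when $t_j\le1$. This proves (13).

For (14), put $s_j=D/(2j+D)$ and use $\log\frac{1+x}{1-x}\le2x+x^3$ on $[0,1/2]$ with $x=\tau s_j$. Comparing sums with integrals,
$$\frac{\log\Gamma_\tau}{\tau}\le2\sum_{j<k}s_j+\tau^2\sum_{j<k}s_j^3\le2+D\log\Big(1+\frac{2k}D\Big)+\tau^2\Big(1+\frac D4\Big).\qquad∎$$

**Lemma B.3.** Suppose that $k/d\to\infty$. Put $r_0=D/(2k)$ and fix $o\in\mathbb S^{d-1}$. There is $f\in\mathcal P_k$ with $\|f\|=1$ such that, for every fixed $\eta>0$,
$$\int_{\|x-o\|>(1+\eta)r_0}f^2\,d\mu\to0.$$

**Proof.** Let $Z_\ell$ be $P_\ell(\langle o,\cdot\rangle)$ divided by its norm. By (10), multiplication by $\langle o,x\rangle$ is tridiagonal in the system $(Z_\ell)$, with zero diagonal. The entry $b_\ell>0$ between $Z_{\ell-1}$ and $Z_\ell$ satisfies
$$4b_\ell^2=\frac{4\ell(\ell+d-3)}{(2\ell+d-2)(2\ell+d-4)}=1-\frac{(d-2)(d-4)}{(2\ell+d-2)(2\ell+d-4)}\ge1-\frac{D^2}{4\ell^2}.$$
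Let $J=\lfloor k/\sqrt d\rfloor$ and $f=\sum_{j=1}^Jc_jZ_{k-J+j}$, where $(c_j)$ is the unit vector proportional to $\sin(\pi j/(J+1))$. Since $\sum_jc_jc_{j+1}=\cos(\pi/(J+1))$,
$$\int\langle o,x\rangle f^2\,d\mu\ge\Big(1-\frac{D^2}{4(k-J)^2}\Big)^{1/2}\cos\frac\pi{J+1}=1-(1+o(1))\frac{r_0^2}2.$$
Regard $U=\|x-o\|^2/r_0^2$ as a random variable under the probability measure $f^2d\mu$. We have shown that $\mathbb EU\le1+o(1)$.

Fix $\eta'\in(0,1)$ and $\tau\in(0,1/2]$ with $\tau^2<\eta'$. By (12), (14) and the bound on the measure of a cap,
$$\Pr[U\le(1-\eta')^2]\le\Big(e^{3+\tau^2D}(1-\eta')^D(1+r_0)^D\Big)^\tau\to0.$$
Hence $\mathbb E(1-U)_+\to0$. It follows that $\mathbb E(U-1)_+=\mathbb EU-1+\mathbb E(1-U)_+\to0$, and Markov's inequality finishes the proof. ∎

Put $\varphi_\ell(t)=\sigma(t)$ for even $\ell$ and $\varphi_\ell(t)=\mathbf 1\{t\ge0\}$ for odd $\ell$. Let $\gamma_\ell=\int\varphi_\ell P_\ell\,\omega\,dt$. By the Funk–Hecke formula, every spherical harmonic $g$ of degree $\ell$ satisfies
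$$\int\varphi_\ell(\langle u,x\rangle)g(u)\,d\mu(u)=\gamma_\ell\,g(x).\tag{15}$$

**Lemma B.4.** For $0\le\ell\le k$, we have $\gamma_\ell\ne0$ and $\gamma_\ell^{-2}\le Q/N$.

**Proof.** Integrate the differential equation in (11) over $[0,1]$, against $t$ for even $\ell$ and against $1$ for odd $\ell$. This gives
$$\gamma_\ell=-\frac{p_dP_\ell(0)}{(\ell-1)(\ell+d-1)}\quad(\ell\text{ even}),\qquad\gamma_\ell=\frac{p_dP_{\ell-1}(0)}{\ell+d-2}\quad(\ell\text{ odd}).$$
We have $P_0(0)=1$. For $2\le2j\le k$, (10) gives
$$P_{2j}(0)^{-2}=\prod_{i=1}^j\frac{(2i+D-2)^2}{(2i-1)^2}\le\binom{2j+D-1}{2j}\prod_{i=1}^j\frac{2i}{2i-1}\le Nk.$$
Therefore $\gamma_\ell^{-2}\le4k^3(k+d)^2N=Q/N$. ∎

## Appendix C. Detailed Proofs

### C.1 Proof of Theorem 4.1

Write $\alpha=\alpha(\kappa)$, $\rho=K/n$ and $z_t=Y_t/\sqrt n$. Let $\nu$ be the law of $z_t$. Then $\int pp^\top d\nu(p)=I/n$, and $\|p\|^2\le\rho$ on the support of $\nu$. Set
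$$s=\sqrt\rho\,(\sqrt\alpha-\sqrt\rho)+\varepsilon,\qquad\phi=\frac\rho s,\qquad c=\frac\alpha{1+\phi}-5\varepsilon,\qquad h=\varepsilon^{-3}.$$
The function $s\mapsto\alpha s/(s+\rho)$ is increasing, and it equals $\sqrt\alpha(\sqrt\alpha-\sqrt\rho)$ at $s-\varepsilon$. Therefore
$$c-s\ge(\sqrt\alpha-\sqrt\rho)^2-6\varepsilon.\tag{16}$$
If $c\le0$, the claimed lower bound is negative and there is nothing to prove. So assume $0<c<1$. Then $1+\phi<1/(5\varepsilon)$, and in particular $\phi+\varepsilon\le1/\varepsilon$.

**Step 1: the barrier process.** Let $M_0=sI$. Given $M_t\succ0$, define the active set
$$\mathcal A_t=\big\{p:\ \|M_t^{-1}p\|^2\le h,\ \ p^\top M_t^{-1}p\le\phi+\varepsilon\big\},$$
and set
$$B_t=\int_{\mathcal A_t^c}pp^\top d\nu(p),\qquad E_t=2B_t-\frac cnI,\qquad M_{t+1}=M_t+z_{t+1}z_{t+1}^\top+E_t.\tag{17}$$
The objects $M_t,\mathcal A_t,B_t,E_t$ depend only on $z_1,\dots,z_t$. Also $-I/n\preceq E_t\preceq2I/n$.

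We claim that, deterministically,
$$M_t\succeq s_0I\quad\text{for all }t,\qquad\text{where } s_0=\frac1{2\sqrt{hn}}.\tag{18}$$
This holds at $t=0$ because $s\ge\varepsilon\ge s_0$. Suppose it holds at time $t$, and let
$$C_t=\frac1nI-B_t=\int_{\mathcal A_t}pp^\top d\nu(p).$$
Every $p\in\mathcal A_t$ satisfies $pp^\top\preceq hM_t^2$. Hence $C_t^2\preceq C_t/n\preceq(h/n)M_t^2$. The square root is operator monotone, so $C_t\preceq\sqrt{h/n}\,M_t$. Since $E_t\succeq I/n-2C_t$ and $2\sqrt{h/n}\le1$,
$$M_{t+1}\succeq\big(1-2\sqrt{h/n}\big)M_t+\frac1nI\succeq s_0I.$$
This proves (18), and the process is well defined.

**Step 2: a potential for each point.** Fix $p$ with $\|p\|^2\le\rho$. Define
$$\Psi_t=\max_{\|v\|^2\le h}\big\{2\langle v,p\rangle-v^\top M_tv\big\},$$
and let $v_t$ be the unique maximizer. Then $\Psi_t\ge0$ and $\Psi_0\le\|p\|^2/s\le\phi$. The unconstrained maximizer is $M_t^{-1}p$, which gives the implication
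$$\Psi_t\le\phi+\varepsilon\ \text{ and }\ p\notin\mathcal A_t\quad\Longrightarrow\quad\|v_t\|^2=h.\tag{19}$$
Indeed, if $\|v_t\|^2<h$, then $v_t=M_t^{-1}p$ and $\Psi_t=p^\top M_t^{-1}p$. Together with $\Psi_t\le\phi+\varepsilon$, this puts $p$ in $\mathcal A_t$.

**Step 3: one increment.** Abbreviate $v=v_t$, $M=M_t$, $B=B_t$, $E=E_t$ and $z=z_{t+1}$. Put $w=v_{t+1}-v$. By first-order optimality of $v$ on the ball,
$$2\langle v+w,p\rangle-(v+w)^\top M(v+w)\le\Psi_t-w^\top Mw.$$
Consequently,
$$\Psi_{t+1}-\Psi_t\le-w^\top Mw-(v+w)^\top E(v+w)-\langle v+w,z\rangle^2.\tag{20}$$

We split $w^\top Mw$ into fractions $\varepsilon$ and $1-\varepsilon$. The bounds on $E$ give
$$(v+w)^\top E(v+w)\ge v^\top Ev-\frac{4\|v\|\|w\|+\|w\|^2}n\ge v^\top Ev-\frac{\varepsilon\|v\|^2}n-\frac{5\|w\|^2}{\varepsilon n}.$$
The assumption $n\ge100\varepsilon^{-7}$ is equivalent to $\varepsilon s_0\ge5/(\varepsilon n)$. So (18) yields
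$$\varepsilon\,w^\top Mw+(v+w)^\top E(v+w)\ge2v^\top Bv-\frac{(c+\varepsilon)\|v\|^2}n.\tag{21}$$

Next, write $\langle v,z\rangle=\langle v+w,z\rangle-\langle M^{1/2}w,M^{-1/2}z\rangle$. By Cauchy–Schwarz,
$$\langle v,z\rangle^2\le\big(1+z^\top M^{-1}z\big)\big(\langle v+w,z\rangle^2+w^\top Mw\big).$$
Define
$$\chi=\frac{1-\varepsilon}{1+\phi+\varepsilon},\qquad X=\chi\min\Big\{\langle v,z\rangle^2,\frac{\kappa\|v\|^2}n\Big\}\mathbf 1\{z\in\mathcal A_t\}.$$
The definition of $\mathcal A_t$ then gives $(1-\varepsilon)w^\top Mw+\langle v+w,z\rangle^2\ge X$. Combining this with (20) and (21),
$$\Psi_{t+1}-\Psi_t\le-X-2v^\top Bv+\frac{(c+\varepsilon)\|v\|^2}n.\tag{22}$$

**Step 4: a supermartingale.** Let $\mathbb E_t$ denote expectation given $z_1,\dots,z_t$. By isotropy and the definitions of $\alpha$ and $B$,
$$\frac{\chi\alpha\|v\|^2}n-v^\top Bv\le\mathbb E_tX\le\frac{\|v\|^2}n,\qquad0\le X\le\frac{\kappa h}n.$$
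Put $\theta=\varepsilon n/(\kappa h)$. Since $e^{-x}\le1-x+x^2$ for $x\ge0$,
$$\theta^{-1}\log\mathbb E_te^{-\theta X}\le-\mathbb E_tX+\theta\,\mathbb E_tX^2\le v^\top Bv+\frac{(\varepsilon-\chi\alpha)\|v\|^2}n.$$
Also $\chi\alpha\ge\alpha/(1+\phi)-2\varepsilon=c+3\varepsilon$. With (22), this gives
$$\theta^{-1}\log\mathbb E_te^{\theta(\Psi_{t+1}-\Psi_t)}\le-\frac{\varepsilon\|v_t\|^2}n.$$
Thus $\exp\big(\theta\Psi_t+\frac{\theta\varepsilon}n\sum_{j<t}\|v_j\|^2\big)$ is a supermartingale with initial value at most $e^{\theta\phi}$.

Call $p$ *good* if
$$\Psi_t+\frac\varepsilon n\sum_{j<t}\|v_j\|^2\le\phi+\varepsilon\qquad\text{for all }t\le n.$$
By the maximal inequality, each fixed $p$ fails to be good with probability at most $e^{-\theta\varepsilon}=\exp(-\varepsilon^5n/\kappa)$.

Let $F(p)$ be the number of times $t<n$ at which $p\notin\mathcal A_t$. If $p$ is good, (19) gives $\varepsilon hF(p)/n\le\phi+\varepsilon\le1/\varepsilon$. That is, $F(p)\le\varepsilon n$.

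**Step 5: the total retreat.** By isotropy,
$$\sum_{t<n}B_t=\int F(p)\,pp^\top d\nu(p)\preceq(\varepsilon+W)I,\qquad W=n\int_{p\text{ not good}}\|p\|^2d\nu(p).$$
The process (17) does not depend on $p$, so Fubini's theorem gives $\mathbb EW\le N\exp(-\varepsilon^5n/\kappa)$. By Markov's inequality, $W\le\varepsilon$ with the probability stated in the theorem. On that event,
$$0\prec M_n=(s-c)I+\sum_{t=1}^nz_tz_t^\top+2\sum_{t<n}B_t\preceq\sum_{t=1}^nz_tz_t^\top-(c-s-4\varepsilon)I.$$
Together with (16), this proves the theorem. ∎

### C.2 Proof of Theorem 4.2

By passing to subsequences, we may assume that $N/n\to\rho\in[0,1]$, and that either $k\le d^2$ throughout or $k>d^2$ throughout.

**The lower bound.** We first find a fixed $\tau\in(0,1/2]$ with
$$\Gamma_\tau^{1/\tau}\,\frac{\log N}n\to0.\tag{23}$$
If $k\le d^2$, take $\tau=1/2$. By (8), (13) and $n\ge N$, the left side is at most
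$$9k^2\Big(\frac{49}{50}\Big)^{\min\{k-1,D\}}\frac{\log(d+1)}D,$$
which tends to zero uniformly over $k\le d^2$.

If $k>d^2$, choose $\tau$ with $\beta e^{\tau^2}<e/2$. By (9) and (14), the left side is at most
$$\frac{\beta^d\,\Gamma_\tau^{1/\tau}}N\le e^3\beta\Big(\frac{2\beta e^{\tau^2}}e+o(1)\Big)^D\to0.$$

Put $\kappa=(\Gamma_\tau^{1/\tau}n/\log N)^{1/2}$. For $f\in\mathcal P_k$ with $\|f\|=1$, the set $\{f^2>\kappa\}$ has measure at most $1/\kappa$. So (12) and (23) give
$$\alpha(\kappa)\ge1-\Gamma_\tau\kappa^{-\tau}\to1,\qquad\frac n{\kappa\log N}\to\infty.$$
If $\rho<1$, apply Theorem 4.1 with $K=N$ and an arbitrary fixed $\varepsilon$. We obtain
$$\hat\lambda\ge(1-\sqrt\rho)^2-o_P(1).\tag{24}$$
For $\rho=1$ this bound is trivial.

**The case $\rho=0$.** Since $\operatorname{tr}\hat\Sigma=N$, we have $\hat\lambda\le1\le\frac1N\operatorname{tr}\hat\Sigma^{-1}\le1/\hat\lambda$. Both claims follow from (24).

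**The case $\rho>0$.** We identify the bulk of the spectrum by the standard leave-one-out argument. Fix $u>0$. Let $z_i=Y(x_i)/\sqrt n$ and $G=(\hat\Sigma+uI)^{-1}$. Define $G_i$ and $G_{ij}$ by omitting the indicated terms from $\hat\Sigma=\sum_iz_iz_i^\top$. Put $g_i=z_i^\top G_iz_i$ and $\bar g=\frac1n\mathbb E\operatorname{tr}G_1$.

Rotations act on $Y$ by orthogonal matrices and preserve $\mu$. Hence the conditional law of $g_1$ given $x_1$ does not depend on $x_1$, and its mean is $\bar g$. By the Sherman–Morrison formula, omitting $z_j$ changes $g_1$ by at most $\langle G_{1j}z_1,z_j\rangle^2$. Also $\|G_{1j}z_1\|\le1/u$. The Efron–Stein inequality, applied given $x_1$, together with (12) and (13) yields
$$\mathbb E(g_1-\bar g)^2\le\frac{\Gamma_{1/2}^2}{u^4n}\to0.$$
Similarly, $|\operatorname{tr}G-\operatorname{tr}G_i|\le1/u$ gives $\frac1n\operatorname{tr}G=\bar g+o_P(1)$.

Taking the trace of $(\hat\Sigma+uI)G=I$ gives
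$$\frac un\operatorname{tr}G+\frac1n\sum_{i=1}^n\frac{g_i}{1+g_i}=\frac Nn.$$
Therefore $\bar g$ converges to the solution of (7). So the empirical spectral distribution of $\hat\Sigma$ converges weakly in probability to $\mathrm{MP}_\rho$.

This implies $\hat\lambda\le(1-\sqrt\rho)^2+o_P(1)$, which matches (24). If $\rho<1$, then (24) keeps the spectrum away from zero, and weak convergence gives $\frac1N\operatorname{tr}\hat\Sigma^{-1}\to1/(1-\rho)$ in probability. ∎

### C.3 Proof of Theorem 4.3

If $n<N$, then $\hat\lambda=0$. So assume $n\ge N$. Then $\log N\ge\beta^d$, and (8) gives $k/d\to\infty$.

Fix $\eta\in(0,1/2)$ with $(1+\eta)e/2<\beta$, and put $r=(1+\eta)D/(2k)$. A maximal $3r$-separated subset of the sphere has $J\ge(3r)^{-D}$ points. The caps of radius $r$ around these points are disjoint and have a common measure $p\le r^D$. By (9),
$$\log J\ge(1-o(1))\log N,\qquad np\le\beta^{-d}\Big(\frac{(1+\eta)e}2+o(1)\Big)^D\log N=o(\log N).$$

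Let $Z$ count the caps that contain no sample. Then $\mathbb EZ=J(1-p)^n\to\infty$. Since $(1-2p)^n\le(1-p)^{2n}$, we have $\operatorname{Var}Z\le\mathbb EZ$. Hence $Z/\mathbb EZ\to1$ in probability.

Let $f_j$ be the polynomial of Lemma B.3 centered in the $j$-th cap. Given that this cap is empty, the samples are independent and uniform on its complement. So the conditional mean of $\|f_j\|_n^2$ is $o(1)$, uniformly in $j$.

Fix $\varepsilon>0$, and let $Z'$ count the empty caps with $\|f_j\|_n^2>\varepsilon$. Markov's inequality gives $\mathbb EZ'=o(\mathbb EZ)$, so $Z'<Z$ with probability tending to one. On that event some $f_j$ has $\|f_j\|=1$ and $\|f_j\|_n^2\le\varepsilon$. Hence $\hat\lambda\le\varepsilon$. ∎

### C.4 Proof of Theorem 4.4

**A parametrization of $\mathcal U$.** For $q=\sum_{\ell\le k}q_\ell\in\mathcal P_k$, define
$$q^{\rm e}=\sum_{\ell\text{ even}}\frac{q_\ell}{\gamma_\ell},\qquad q^{\rm o}=\sum_{\ell\text{ odd}}\frac{q_\ell}{\gamma_\ell},\qquad\Theta q=\frac1{\sqrt m}\big(a_rq^{\rm e}(u_r)u_r,\ q^{\rm o}(u_r)\big)_{r\le m}.$$
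The linear map $\Theta$ sends $\mathcal P_k$ onto $\mathcal U$. By Lemma B.4 and $\|Y(u)\|^2=N$,
$$q^{\rm e}(u)^2+q^{\rm o}(u)^2\le Q\|q\|^2\quad\text{for all }u,\qquad\text{so}\qquad\|\Theta q\|^2\le Q\|q\|^2.\tag{25}$$

Suppose that $Q\|q\|^2<m$. At the weights $\mathcal W(0)+\Theta q$, each $w_r$ is then a positive multiple of $u_r$. By homogeneity of $\sigma$ and the pairing of the neurons, the network (1) equals
$$(Fq)(x)=\frac1m\sum_{r=1}^m\Big(q^{\rm e}(u_r)\,\sigma(\langle u_r,x\rangle)+q^{\rm o}(u_r)\,\mathbf 1\{\langle u_r,x\rangle\ge0\}\Big).\tag{26}$$
We use (26) to define the linear map $F$ on all of $\mathcal P_k$. Cauchy–Schwarz gives $|(Fq)(x)|^2\le2\|\Theta q\|^2$.

**The map $F$ is close to the identity.** Put $\Delta q=Fq-q$. By (15), $(Fq)(x)$ is an average of $m/2$ independent terms with mean $q(x)$. For each of the $N$ basis harmonics, Lemma B.4 bounds its variance by $2Q/(mN)$.

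Sum over the basis, and integrate in $x$ against $\mu$ and against the empirical measure. Markov's inequality and Cauchy–Schwarz show that, with probability at least $1-\delta$,
$$\|\Delta q\|^2+\|\Delta q\|_n^2\le\zeta^2\|q\|^2\quad\text{for all }q\in\mathcal P_k,\qquad\zeta=2\sqrt{Q/(m\delta)}.$$
We work on this event. The assumption on $m$ gives $\zeta\le\frac12\hat\lambda^{1/2}$, so
$$\|Fq\|_n\ge\tfrac12\hat\lambda^{1/2}\|q\|.\tag{27}$$
In particular, $\Theta$ is injective.

**The iterates.** Consider gradient descent on $\mathcal U$, from zero and with step size $1/2$, for the quadratic function $\Theta q\mapsto\frac12\|Fq-\mathbf y\|_n^2$. By (25) and (27), its Hessian has spectrum in $[\hat\lambda/(4Q),2]$. Let $\Theta q_t$ be the iterates and $\Theta\tilde q$ the minimizer. Diagonalizing the Hessian gives
$$\|Fq_t\|_n\le\|F\tilde q\|_n\le\|\mathbf y\|_n,\qquad\|F(q_t-\tilde q)\|_n\le e^{-\hat\lambda t/(8Q)}\|\mathbf y\|_n.$$
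By (27),
$$\|q_t\|,\ \|\tilde q\|\le\frac{2\|\mathbf y\|_n}{\hat\lambda^{1/2}},\qquad\|q_t-\tilde q\|\le\frac{2\|\mathbf y\|_n}{\hat\lambda^{1/2}}\,e^{-\hat\lambda t/(8Q)}.\tag{28}$$
Thus $Q\|q_t\|^2<m$ for all $t$.

Almost surely no $\langle u_r,x_i\rangle$ is zero. So $\mathcal L$ is differentiable at $\mathcal W(0)+\Theta q_t$, and near that point its restriction to $\mathcal W(0)+\mathcal U$ is the quadratic above. By induction, $\mathcal W(t)=\mathcal W(0)+\Theta q_t$ and $f_t=Fq_t$.

**Comparison with least squares.** Let $g=\tilde q-\hat q$. The two normal equations give $\langle\hat q-\mathbf y,g\rangle_n=0$ and $\langle F\tilde q-\mathbf y,Fg\rangle_n=0$. Hence
$$\|g\|_n^2=\langle\tilde q-\mathbf y,g\rangle_n=-\langle F\tilde q-\mathbf y,\Delta g\rangle_n-\langle\Delta\tilde q,g\rangle_n\le\frac{3\zeta\|\mathbf y\|_n}{\hat\lambda^{1/2}}\|g\|_n.$$
So $\|g\|\le3\zeta\|\mathbf y\|_n/\hat\lambda$. Finally, by (28) and $\hat\lambda\le1$,
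$$\|f_T-\hat q\|\le\|\Delta q_T\|+\|q_T-\tilde q\|+\|g\|\le\Big(5\zeta+2e^{-\hat\lambda T/(8Q)}\Big)\frac{\|\mathbf y\|_n}{\hat\lambda}.\qquad∎$$
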